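# A Short Proof of Shao's Consistency Theorem for Bootstrap Model Selection

Claude

*Autonomous unpublished manuscript*

Shao (1996) proposed choosing among finitely many regression models by minimizing a bootstrap estimate of prediction error, computed from $m$ resampled pairs or from residuals inflated by $\sqrt{n/m}$. His main theorem states that, in nonlinear regression of fixed dimension, the smallest correct model is chosen with probability tending to 1 if $m\to\infty$ and $m/n\to0$. We give a short, self-contained proof for both resampling schemes and for both fixed and random designs. As in the original, the bootstrap expectation is an asymptotic one. The assumptions are Shao's regularity conditions and those that his argument uses tacitly, notably a law of large numbers for the squared errors. The proof rests on one expansion of the sum of squares at the true parameter, where all correct models agree. An example shows that the theorem fails for the ordinary bootstrap expectation. When the squared errors are also uniformly integrable, the same expansion gives consistency for a truncated ordinary expectation. If, in addition, every correct candidate contains the true submodel, which is itself a candidate, any fixed number of shared resamples suffices.

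KEY WORDS: Asymptotic expectation; Bootstrap sample size; Nonlinear regression; Prediction error; Quadratic approximation.

## 1. INTRODUCTION

When several regression models contain the true mean function, their residual sums of squares are nearly equal, and a selection rule must find the smallest of them by other means. Some rules add a penalty (Akaike 1973; Mallows 1973; Schwarz 1978). Others estimate the prediction error by cross-validation (Shao 1993) or by the bootstrap (Efron 1983). Shao (1996) showed that the usual bootstrap overfits, and that the defect disappears when the bootstrap imitates a sample of size $m$, with $m\to\infty$ and $m/n\to0$. This article gives a simpler proof of his Theorem 1, which treats nonlinear regression.

The earlier proofs known to us expand the criterion about the fitted parameter. Shao splits it into a residual sum of squares, a squared term, and a cross term. He evaluates the squared term by a sandwich formula for the bootstrap covariance matrix and removes the cross term with the normal equations. The residual sum of squares depends on the model, so it must be expanded in turn, using the $\sqrt n$ rate of the least squares estimator (LSE). Müller and Welsh (2005, 2009) extend this approach to robust criteria, taking the rate and the bootstrap covariance as hypotheses. Huang, Muller, and Tarr (2026) verify hypotheses of that kind for a fast variant.

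Our observation is that the decomposition can be skipped. At the true parameter, all correct models have exactly the same sum of squares, and on the scale $m^{-1/2}$ of the bootstrap fluctuations the LSE is indistinguishable from the true parameter. We therefore expand only there. This has two benefits:

1. One expansion, used twice, gives both the rate of the LSE and the value of the criterion. The sandwich formula, the normal equations, and the separate analysis of the residual sum of squares are not needed, nor is asymptotic normality.

2. The two resampling schemes share one argument. In each, the only bootstrap moment required is the mean of a scalar quadratic form, which has an exact one-line formula.

The tools are classical. Quadratic approximation at the true parameter goes back to Wilks (1938) and underlies Akaike (1973). Obtaining a rate from the minimizing property is standard in M-estimation (van der Vaart 1998, chap. 5), and uniform laws of large numbers in nonlinear regression go back to Jennrich (1969). Our treatment of incorrect models and the final comparison of dimensions are Shao's.

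Section 2 describes the procedures and the sense in which their expectation is taken. Section 3 states the theorem, with all its assumptions, and a supplement about ordinary expectations. The proofs are in the Appendix. Shao's separate results for generalized linear models, autoregressions, and unbounded fixed linear designs are not considered.

## 2. BOOTSTRAP SELECTION

### 2.1 The Optimal Model

The observations satisfy
$$
y_i=f(\mathbf x_i,\beta)+\varepsilon_i,\qquad E(\varepsilon_i|\mathbf x_i)=0,\qquad E(\varepsilon_i^2|\mathbf x_i)=\sigma^2>0,\qquad i=1,\dots,n,
$$
where $\mathbf x_i\in\mathcal X$ and $\beta$ has fixed dimension $p$. Either the $\mathbf x_i$ are constants and the errors are independent (fixed design), or the pairs $(\mathbf x_i,y_i)$ are iid (random design).

A candidate model is a set $\alpha\subset\{1,\dots,p\}$, of size $p_\alpha$, from a given collection $\mathcal A$. Its mean function $f_\alpha$ is obtained from $f$ by setting the parameters outside $\alpha$ to zero, and its parameter set is $\mathcal B_\alpha$. Write $f_{i\alpha}(\gamma)=f_\alpha(\mathbf x_i,\gamma)$, and let $\beta_\alpha$ be the subvector of $\beta$ indexed by $\alpha$. The model is *correct* if $f_\alpha(\cdot,\beta_\alpha)=f(\cdot,\beta)$. The optimal model $\alpha_0$ is the correct candidate of smallest size, taken to exist and to be unique.

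The LSE $\hat\beta_\alpha$ minimizes
$$
Q_\alpha(\gamma)=\frac1n\sum_{i=1}^n[y_i-f_{i\alpha}(\gamma)]^2
$$
over $\mathcal B_\alpha$. For every correct model,
$$
Q_\alpha(\beta_\alpha)=Q_\varepsilon:=\frac1n\sum_{i=1}^n\varepsilon_i^2. \tag{1}
$$

### 2.2 Bootstrap Selection Procedures

Dots denote derivatives in $\gamma$, and $\|\cdot\|$ is the Euclidean norm of a vector or matrix. Define
$$
S_\alpha(\gamma)=\frac1n\sum_{i=1}^n[y_i-f_{i\alpha}(\gamma)]\dot f_{i\alpha}(\gamma),\qquad
A_\alpha(\gamma)=-\dot S_\alpha(\gamma),\qquad
G_\alpha(\gamma)=\frac1n\sum_{i=1}^n\dot f_{i\alpha}(\gamma)\dot f_{i\alpha}(\gamma)'.
$$
Thus $\dot Q_\alpha=-2S_\alpha$ and $\ddot Q_\alpha=2A_\alpha$. Shao's two bootstrap estimators are as follows.

1. *Pairs.* Draw $m$ observations with replacement. Let $S_\alpha^*$ and $A_\alpha^*$ be the averages corresponding to $S_\alpha$ and $A_\alpha$ over these $m$ observations, and take one Newton step:
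$$
\beta_\alpha^*=\hat\beta_\alpha+A_\alpha^*(\hat\beta_\alpha)^{-1}S_\alpha^*(\hat\beta_\alpha). \tag{2}
$$

2. *Residuals.* Let $r_1,\dots,r_n$ be the residuals from the full model $\{1,\dots,p\}$, and put $e_i=(r_i-\bar r)/\sqrt{1-p/n}$ and $\hat\sigma^2=n^{-1}\sum e_i^2$. Draw $e_1^*,\dots,e_n^*$ with replacement from the $e_i$, put $\varepsilon_i^*=\sqrt{n/m}\,e_i^*$, and take
$$
\beta_\alpha^*=\hat\beta_\alpha+G_\alpha(\hat\beta_\alpha)^{-1}\,\frac1n\sum_{i=1}^n\varepsilon_i^*\dot f_{i\alpha}(\hat\beta_\alpha). \tag{3}
$$

A value that is undefined or lies outside $\mathcal B_\alpha$ is replaced by $\hat\beta_\alpha$. The selected model $\hat\alpha_{n,m}$ minimizes
$$
\hat\Gamma_{n,m}(\alpha)=E_*Q_\alpha(\beta_\alpha^*) \tag{4}
$$
over $\mathcal A$. A selection rule is *consistent* if it chooses $\alpha_0$ with probability tending to 1.

### 2.3 The Bootstrap Expectation

Write $E_c$ for ordinary expectation given the data. The symbols $o_p$ and $O_p$ refer to the joint distribution of data and resample. By Markov's inequality and bounded convergence, this $o_p(1)$ is the same as Shao's $o_p^*(1)$.

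Shao (1996, Appendix) specifies that $E_*$ in (4) is an *asymptotic* expectation (Akahira and Takeuchi 1991): factors $1+o_p(1)$ are discarded before the mean is taken. We keep his convention and use only the following two instances of it. In both, $b$ depends on the data alone.

E1. If $\xi\ge b$, then $E_*\xi\ge b$.

E2. Suppose that $\xi=b+[T+o_p(1)]/m$, where the leading term $T\ge0$ is a quadratic form in a bootstrap average and $E_cT=O_p(1)$. Then $E_*\xi=b+[E_cT+o_p(1)]/m$.

Rule E2 is Shao's rule applied to $1+T$. It is part of the definition of the criterion, not a property of $E_c$. Section 3.2 shows that, for uniformly integrable squared errors, the value it assigns is a limit of ordinary truncated means.

Some such convention is necessary. Bootstrap moments are known to be sensitive to rare resamples (Ghosh, Parr, Singh, and Babu 1984), and here this can change the selected model.

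*Example.* Let $y_i=1+z_i+\varepsilon_i$ with iid standard normal errors, where $z_i=1$ for even $i$ and $z_i=e^{-i^2}$ for odd $i$. The candidates are a constant and a straight line, and all conditions of Section 3.1 hold.

Let $k>l$ be the two largest odd indices not exceeding $n$. For $2\le m\le n$, with conditional probability at least $n^{-n}$, the resampled pairs consist of observations $k$ and $l$, both present. The line (2) then passes through these two points, so its slope is in error by at least $e^{(n-3)^2}|\varepsilon_k-\varepsilon_l|$.

For the line, $Q_\alpha(\gamma)\ge c\|\gamma-\hat\beta_\alpha\|^2$ for some $c>0$ and all large $n$, and $\hat\beta_\alpha$ is consistent. Hence $E_cQ_\alpha(\beta_\alpha^*)\to\infty$ in probability. For the constant, $E_cQ_\alpha(\beta_\alpha^*)=(1+1/m)Q_\alpha(\hat\beta_\alpha)=O_p(1)$. With $E_c$ in place of $E_*$, the incorrect model is therefore selected with probability tending to 1.

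### 2.4 The Reason for Consistency

The linear model shows how the proof will go. For a correct model there is the identity
$$
Q_\alpha(\beta_\alpha+t)=Q_\varepsilon-2S_\alpha(\beta_\alpha)'t+t'G_\alpha t .
$$
The first term is the same for all correct models. At a bootstrap estimator, $t$ is of order $m^{-1/2}$. The second term is then of order $(mn)^{-1/2}$, which is negligible beside $1/m$ because $m/n\to0$. The third term has asymptotic mean $\sigma^2p_\alpha/m$, which is least for $\alpha_0$. In a nonlinear model the identity holds with an error $o_p(\|t\|^2)$, and the rest is unchanged.

## 3. GENERAL RESULTS

### 3.1 Nonlinear Regression

Shao's regularity conditions are the following.

C1. For every candidate, $f_\alpha$, $\dot f_\alpha$, and $\ddot f_\alpha$ are jointly continuous.

C2. For every correct candidate, $\hat\beta_\alpha\to\beta_\alpha$ a.s.

C3. For every correct candidate:

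  a. With a fixed design, the $\mathbf x_i$ are bounded and the smallest eigenvalue of $G_\alpha(\beta_\alpha)$ has a positive lower limit.

  b. With a random design, $EG_\alpha(\beta_\alpha)$ is positive definite. Moreover, $\|\dot f_{i\alpha}(\gamma)\|^4$ and $\|\ddot f_{i\alpha}(\gamma)\|^2$ are at most $h_\alpha(\mathbf x_i)$ whenever $\|\gamma-\beta_\alpha\|\le\delta_0$, where $\delta_0>0$ and $Eh_\alpha(\mathbf x_1)<\infty$.

C4. For every incorrect candidate, $\liminf_n Q_\alpha(\hat\beta_\alpha)>\sigma^2$ a.s.

We also record what his proof uses without listing it.

C5. a. $Q_\varepsilon\to\sigma^2$ in probability.

  b. For correct models, $\beta_\alpha$ is interior to $\mathcal B_\alpha$. A fixed design lies in a compact subset of $\mathcal X$.

  c. For the residual scheme, the full model satisfies C1–C3 and C5b, whether or not it is a candidate.

Part b is what permits the normal equations, Taylor expansions, and derivative bounds in the original proof. Part c is automatic when the full model is a candidate.

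Part a is invoked by Shao in the stronger almost sure form. It is automatic for random designs and for iid errors, but it does not follow from equal variances alone. For example, let independent errors equal $\pm(i+1)$ with probability $1/[2(i+1)^2]$ each, and 0 otherwise. They have variance 1, yet with probability $1/2$ they all vanish, and then all correct linear models tie.

**Theorem 1** (Shao 1996). Suppose that C1–C5 hold, $m\to\infty$, and $m/n\to0$, and let $E_*$ be the asymptotic expectation of Section 2.3. Then, for either scheme (2) or (3),
$$
\lim_{n\to\infty}P\{\hat\alpha_{n,m}=\alpha_0\}=1 .
$$

The candidates need not be nested, no error moments beyond the second are required, and $m$ may grow at any rate allowed by the two limits.

### 3.2 Ordinary Expectations and Monte Carlo Averages

The next result is not needed for Theorem 1 and involves no asymptotic expectation. Its additional hypothesis is automatic for random designs and for iid errors.

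**Theorem 2.** Suppose that C1–C5 hold, $m\to\infty$, $m/n\to0$, and $\{\varepsilon_i^2\}$ is uniformly integrable. For either scheme:

(a) If $\alpha$ is correct, the conditional distribution of $m[Q_\alpha(\beta_\alpha^*)-Q_\varepsilon]$ converges weakly, in probability, to that of $\sigma^2\chi^2_{p_\alpha}$.

(b) For every fixed $K>0$, minimizing $E_c\min\{Q_\alpha(\beta_\alpha^*),\,Q_\alpha(\hat\beta_\alpha)+K/m\}$ is consistent.

(c) Suppose also that $\beta$ vanishes outside $\alpha_0$ and that every correct candidate contains $\alpha_0$. For every fixed $B\ge1$, minimizing the average of $Q_\alpha(\beta_\alpha^*)$ over $B$ resamples, the same for all models, is consistent.

Rule E2 will assign the value $\sigma^2p_\alpha$ to the variable in (a). This is the mean of its limiting distribution, and it is also the limit of the corresponding truncated means as $n\to\infty$ and then $K\to\infty$.

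Part (c) covers the criterion that is actually computed, even with $B=1$. It is a bootstrap counterpart of the theorem of Yang (2007) on cross-validation with a single split, from which we take the idea of comparing losses in probability. In Yang's setting the training and validation sets are disjoint, and the ordering of the losses is a hypothesis.

## 4. CONCLUSIONS

Under C1–C5, Shao's theorem follows from one quadratic expansion at the true parameter and the mean of one quadratic form. The condition $m\to\infty$ makes the expansion valid at the bootstrap estimator, and $m/n\to0$ makes its linear term negligible. The asymptotic expectation cannot in general be replaced by the ordinary one. With uniformly integrable squared errors it can be replaced by a truncated mean or, in the setting of Theorem 2(c), by an average of finitely many resamples.

## APPENDIX: PROOFS

Fix a correct model and omit the subscript $\alpha$, except in $p_\alpha$. Functions written without an argument are evaluated at $\beta$.

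By C3b, or by continuity and compactness for a fixed design, there are $\delta_0>0$ and variables $h_i\ge1$, depending only on $\mathbf x_i$, such that
$$
\|\dot f_i(\gamma)\|^4\le h_i,\qquad \|\ddot f_i(\gamma)\|^2\le h_i\quad\text{for }\|\gamma-\beta\|\le\delta_0,\qquad \sup_iEh_i<\infty .
$$
Let $V=EG(\beta)$. This matrix is nonrandom, and for large $n$ its eigenvalues lie in a fixed interval $[c,C]$ with $c>0$.

We first verify the laws of large numbers that are needed. The original proof uses facts of this kind without verification.

**Lemma.** Suppose that C1–C3 and C5 hold and $m\to\infty$. Then:

(i) $S=O_p(n^{-1/2})$.

(ii) For any $\delta_n\to0$, each of $A(\gamma)$, $A^*(\gamma)$, and $G(\gamma)$ equals $V+o_p(1)$, uniformly in $\|\gamma-\beta\|\le\delta_n$.

(iii) $n^{-1}\sum\varepsilon_i^2\dot f_i'V^{-1}\dot f_i\to\sigma^2p_\alpha$ in probability.

(iv) For the residual scheme, $n^{-1}\sum(e_i-\varepsilon_i)^2\to0$ and $\hat\sigma^2\to\sigma^2$ in probability.

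*Proof.* Consider independent terms with bounded second moments. Their sample average is within $O_p(n^{-1/2})$ of its mean, and their average over $m$ resampled pairs is within $O_p(m^{-1/2})$ of the sample average. Both facts follow from Chebyshev's inequality. The $i$th term of $A(\gamma)$ is
$$
a_i(\gamma)=\dot f_i(\gamma)\dot f_i(\gamma)'-\varepsilon_i\ddot f_i(\gamma)+[f_i(\gamma)-f_i(\beta)]\ddot f_i(\gamma).
$$
Applying these facts to $\varepsilon_i\dot f_i$, $\varepsilon_i\ddot f_i$, and $\dot f_i\dot f_i'$ proves (i), and proves (ii) at $\gamma=\beta$.

For $\|\gamma-\beta\|\le\delta\le\delta_0$, the mean value theorem shows that $a_i(\gamma)$ and $\dot f_i(\gamma)\dot f_i(\gamma)'$ differ from their values at $\beta$ by at most
$$
\omega_i(\delta)=3\delta h_i+|\varepsilon_i|\sup_{\|\gamma-\beta\|\le\delta}\|\ddot f_i(\gamma)-\ddot f_i(\beta)\| .
$$
As $\delta\to0$, we have $\sup_iE\omega_i(\delta)\to0$, by uniform continuity for a fixed design and by dominated convergence for a random one. The sample and resample averages of $\omega_i(\delta_n)$ have the same mean, so Markov's inequality completes (ii).

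The average in (iii) has mean $\sigma^2\operatorname{tr}(V^{-1}V)=\sigma^2p_\alpha$. For a random design its terms are iid, which proves (iii). For a fixed design, the weights $w_i=\dot f_i'V^{-1}\dot f_i$ are constants in a fixed interval $[0,W]$, and we use the usual contraction argument:
$$
E\Big|\sum w_i(\varepsilon_i^2-\sigma^2)\Big|\le W\,E\Big|\sum(\varepsilon_i^2-\sigma^2)\Big|=2nW\,E(\sigma^2-Q_\varepsilon)^+=o(n).
$$
Indeed, the left side is convex in the weights, so it is greatest at a vertex of $[0,W]^n$. By Jensen's inequality, restoring omitted independent centered terms cannot decrease it. The last step is C5a and bounded convergence.

For (iv), work in the full model. With probability tending to 1, $|r_i-\varepsilon_i|\le h_i^{1/4}\|\hat\beta-\beta\|$ for all $i$, so $n^{-1}\sum(r_i-\varepsilon_i)^2=o_p(1)$. Since $\bar\varepsilon=o_p(1)$ and $Q_\varepsilon=\sigma^2+o_p(1)$, both claims follow from the triangle inequality. ∎

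### Proof of Theorem 1

*The expansion.* For any random $t=o_p(1)$, there are constants $\delta_n\to0$ with $P\{\|t\|>\delta_n\}\to0$. Thus Taylor's theorem, (1), and parts (i) and (ii) of the Lemma give
$$
Q(\beta+t)=Q_\varepsilon+t'Vt+O_p(n^{-1/2})\|t\|+o_p(1)\|t\|^2. \tag{A.1}
$$
First take $t=\hat\beta-\beta$, which C2 allows. The left side is at most $Q_\varepsilon$, so $[c+o_p(1)]\|t\|^2\le O_p(n^{-1/2})\|t\|$. Hence
$$
\hat\beta-\beta=O_p(n^{-1/2})=o_p(m^{-1/2}). \tag{A.2}
$$

*The quadratic form.* Put $U=S^*(\beta)$ for pairs and $U=n^{-1}\sum\varepsilon_i^*\dot f_i(\hat\beta)$ for residuals, and let $T=mU'V^{-1}U$. In each case $U$ is an average of conditionally independent terms, so
$$
E_cT=\begin{cases}
n^{-1}\sum\varepsilon_i^2\dot f_i'V^{-1}\dot f_i+(m-1)S'V^{-1}S&\text{for pairs},\\[3pt]
\hat\sigma^2\operatorname{tr}[V^{-1}G(\hat\beta)]&\text{for residuals}.
\end{cases}
$$
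By the Lemma and $m/n\to0$, both expressions equal $\sigma^2p_\alpha+o_p(1)$. In particular, $U=O_p(m^{-1/2})$.

*The criterion.* Since $\dot S^*=-A^*$, part (ii) of the Lemma and (A.2) give $S^*(\hat\beta)=S^*(\beta)+o_p(m^{-1/2})$. The matrices inverted in (2) and (3) are both $V+o_p(1)$. Using (A.2) again, we obtain for either scheme
$$
\beta^*-\beta=V^{-1}U+o_p(m^{-1/2}).
$$
In particular, the replacement rule of Section 2.2 is invoked with probability tending to 0. Now take $t=\beta^*-\beta$ in (A.1). The linear term is $O_p((mn)^{-1/2})=o_p(1/m)$, so
$$
Q(\beta^*)=Q_\varepsilon+[T+o_p(1)]/m. \tag{A.3}
$$
By E2, every correct model therefore satisfies
$$
\hat\Gamma_{n,m}(\alpha)=Q_\varepsilon+[\sigma^2p_\alpha+o_p(1)]/m .
$$

With probability tending to 1, then, $\alpha_0$ has a smaller criterion than every other correct model. Also $\hat\Gamma_{n,m}(\alpha_0)\to\sigma^2$ in probability. For an incorrect model, E1 and the definition of the LSE give $\hat\Gamma_{n,m}(\alpha)\ge Q_\alpha(\hat\beta_\alpha)$. By C4, this exceeds $\hat\Gamma_{n,m}(\alpha_0)$ with probability tending to 1. Since $\mathcal A$ is finite, the theorem follows. ∎

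### Proof of Theorem 2

The derivation of (A.3) did not use E1 or E2. For residuals, we may replace $\dot f_i(\hat\beta)$ by $\dot f_i(\beta)$ in $U$ without affecting (A.3). Indeed, with probability tending to 1, the change has conditional mean square at most
$$
\frac{\hat\sigma^2}{m}\|\hat\beta-\beta\|^2\,\frac1n\sum h_i=o_p(1/m).
$$
Make this replacement, and put $Z=\sqrt m\,V^{-1/2}U$ and $v_i=V^{-1/2}\dot f_i$. Then $T=\|Z\|^2$.

(a) We use the Lindeberg–Feller theorem (van der Vaart 1998, prop. 2.27). It states that if $Y_{n1},\dots,Y_{nk_n}$ are independent random vectors with
$$
\sum_j\operatorname{cov}Y_{nj}\to\Sigma\qquad\text{and}\qquad\sum_jE\|Y_{nj}\|^2\,1\{\|Y_{nj}\|>\eta\}\to0\quad\text{for all }\eta>0,
$$
then $\sum_j(Y_{nj}-EY_{nj})$ converges in distribution to $N(0,\Sigma)$. By passing to subsequences, it suffices to verify the conditional versions of these hypotheses in probability.

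For pairs, $Z$ is $m^{-1/2}$ times a sum of $m$ draws from the vectors $g_i=\varepsilon_iv_i$, whose squared norms are uniformly integrable. By part (i) of the Lemma, $E_cZ=\sqrt m\,\bar g=o_p(1)$. The conditional covariance $n^{-1}\sum g_ig_i'-\bar g\bar g'$ tends to $\sigma^2I$ by the weak law for independent, uniformly integrable terms. The Lindeberg sum $n^{-1}\sum\|g_i\|^2\,1\{\|g_i\|>\eta\sqrt m\}$ has mean tending to 0.

For residuals, $Z=n^{-1/2}\sum e_i^*v_i$ has conditional mean 0 and covariance $\hat\sigma^2V^{-1/2}GV^{-1/2}\to\sigma^2I$. Put $L=\eta\sqrt n/\max_i\|v_i\|$. Then $L\to\infty$ in probability, because $\max_i\|v_i\|^4\le c^{-2}\sum h_i=O_p(n)$. The Lindeberg sum is at most $n^{-1}\sum\|v_i\|^2=O_p(1)$ times
$$
\frac1n\sum e_i^2\,1\{|e_i|>L\}\le\frac4n\sum(e_i-\varepsilon_i)^2+\frac4n\sum\varepsilon_i^2\,1\{|\varepsilon_i|>L/2\}.
$$
The right side is $o_p(1)$ by part (iv) of the Lemma and uniform integrability.

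In both cases, the conditional distribution of $Z$ tends to $N(0,\sigma^2I)$. Together with (A.3), this proves (a).

(b) By (A.1) and (A.2), $m[Q(\hat\beta)-Q_\varepsilon]=o_p(1)$. Also $Q(\beta^*)\ge Q(\hat\beta)$, so the truncated variable, after centering at $Q_\varepsilon$ and multiplying by $m$, lies between $o_p(1)$ and $K+o_p(1)$. By (a), the criterion for a correct model is
$$
Q_\varepsilon+\big[E\min(\sigma^2\chi^2_{p_\alpha},K)+o_p(1)\big]/m .
$$
This expectation is strictly increasing in $p_\alpha$. For an incorrect model the criterion is at least $Q_\alpha(\hat\beta_\alpha)$, and we conclude as in Theorem 1.

(c) Let $\alpha\ne\alpha_0$ be correct, and let $J'$ be the matrix that extracts the coordinates in $\alpha_0$ from those in $\alpha$. For a shared resample, $U_{\alpha_0}=J'U_\alpha$, and $V_{\alpha_0}=J'V_\alpha J$. Hence
$$
T_\alpha-T_{\alpha_0}=\|\Pi Z_\alpha\|^2,\qquad \Pi=I-V_\alpha^{1/2}J(J'V_\alpha J)^{-1}J'V_\alpha^{1/2}.
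$$
Here $\Pi$ is a nonrandom orthogonal projection of rank $p_\alpha-p_{\alpha_0}\ge1$. Every subsequence has a further subsequence along which $\Pi$ converges. It follows from (A.3) and the normal limit of $Z_\alpha$ that $m[Q_\alpha(\beta_\alpha^*)-Q_{\alpha_0}(\beta_{\alpha_0}^*)]$ converges in distribution to $\sigma^2\chi^2_{p_\alpha-p_{\alpha_0}}$, which is positive almost surely. Thus
$$
P\{Q_\alpha(\beta_\alpha^*)>Q_{\alpha_0}(\beta_{\alpha_0}^*)\}\to1 .
$$
The same holds for incorrect $\alpha$, by C4 and because $Q_{\alpha_0}(\beta_{\alpha_0}^*)\to\sigma^2$ in probability. With probability tending to 1, each of the $B$ resamples therefore ranks $\alpha_0$ first, and so does their average. ∎
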